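# Optimal approximation factors for nearest fixed points of generalized firmly nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how nearly a deterministic iterative method can minimize a given distance over the fixed point set of a mapping of type (P), (Q) or (R). In a separable, uniformly convex and uniformly smooth Banach space of dimension at least two, we determine the infimum of the achievable approximation factors. Every larger factor is achieved by a shrinking projection method with vanishing, possibly nonsummable errors. No smaller factor is achieved by any deterministic method based on evaluations of the mapping. For type (R) and a nonzero anchor, we compute this threshold in $\ell_p$. In $\ell_4$ it is $5/4$ for the generalized projection and $1.212\ldots$ for the metric projection. Both thresholds are finite in $L_p$, while the metric one can be infinite after a renorming of $\ell_2$. For type (R), the factor $1$ is achievable for every anchor only in a Hilbert space.

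*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 47H09, 46B20.

*Key Words and Phrases.* Fixed point, type (R), shrinking projection method, generalized projection, lower bound.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and put
$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
On such a space, firm nonexpansiveness has three counterparts, known as types (P), (Q) and (R) [2], one for each of the usual resolvents of a maximal monotone operator.

In a Hilbert space, the shrinking projection method of Takahashi, Takeuchi and Kubota [18] finds the point of the fixed point set $F(T)$ nearest to a prescribed anchor $u$. Kimura and Takahashi [14] observed that, in a Banach space, the projection need not be matched to the mapping; see also [13]. Nonsummable errors were introduced into the method by Kimura [12], and the three types were treated by Ibaraki and Kimura [8] and by Ibaraki and Kajiba [7]. For types (P) and (Q), these results let one choose as the limit either the metric projection of $u$ onto $F(T)$ or its generalized projection, the minimizer of $V(\cdot,u)$. For type (R), the convergence theorem of [7] reads as follows.

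**Theorem 1.1** (Ibaraki–Kajiba [7]). *Let $C\subset E$ be bounded with $JC$ closed and convex, and let $T:C\to E$ be of type (R) with $F(T)\neq\varnothing$. Let $u\in E$ and $0\le\delta_n\to0$. Suppose that $x_1\in C_1=C$ and*
$$C_{n+1}=\{z\in C_n:\langle x_n-Tx_n,JTx_n-Jz\rangle\ge0\},$$
$$x_{n+1}\in C_{n+1},\qquad V(u,x_{n+1})\le\inf_{C_{n+1}}V(u,\cdot)+\delta_{n+1}.$$
*Then $\{x_n\}$ converges strongly to the minimizer $R_{F(T)}u$ of $V(u,\cdot)$ on $F(T)$.*

Here the arguments of $V$ are reversed, and this matters: in $\ell_4$, the ratio $\|R_{F(T)}u-u\|/d(u,F(T))$ can be arbitrarily large (Example 6.2). Later work has widened the class of mappings [10], changed the treatment of errors [6] and added inertia [19]. To our knowledge, it has not been determined how nearly $\|\cdot-u\|$ or $V(\cdot,u)$ can be minimized on $F(T)$ when $T$ is of type (R).

In this paper, we answer this question with matching upper and lower bounds. Say that a method has *factor* $\rho$ for a function $\varphi$ if it always converges strongly to some $z\in F(T)$ with $\varphi(z)\le\rho\inf_{F(T)}\varphi$. For separable $E$ of dimension at least two and a class of functions containing the two above, we prove that the infimum of the factors of deterministic methods for type (R) is
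$$\sup\left\{\frac{\varphi(w)}{\liminf_n\varphi(z_n)}:Jz_n\rightharpoonup Jw,\ w\ne u\right\}.$$
For types (P) and (Q), the same formula holds with $z_n\rightharpoonup w$. The lower bound allows arbitrarily slow convergence and unlimited exact computation between evaluations of $T$. We then evaluate the formula. For instance, for type (R) in $\ell_p$, $1<p<\infty$, with $\varphi=V(\cdot,u)$ and $u\ne0$, it equals
$$1+\sup_{L>1}\frac{(L^{2-p}-1)^2}{L^2-1}.$$

Two ideas are borrowed from other fields. The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin [17]. Forcing a method to change its answer infinitely often, and stabilizing a method by taking the first admissible item of a list, both come from Gold's identification in the limit [5]. For the geometric difference between the two orders of the arguments of a Bregman distance, see Bauschke, Wang, Ye and Yuan [4].

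## 2. Preliminaries

From now on, **$E$ is a separable, uniformly convex and uniformly smooth real Banach space of dimension at least two.** Its dual $E^*$ has the same properties. The mapping $J$ is a homogeneous bijection, $J^{-1}$ is the duality mapping of $E^*$, and both are uniformly continuous on bounded sets. We write $B_r=\{x:\|x\|\le r\}$. A *segment* is a closed line segment, possibly a single point.

To treat two types together, put
$$\Delta(x,y)=J(x-y)\ \text{ for type (P)},\qquad \Delta(x,y)=Jx-Jy\ \text{ for type (Q)}.$$
A mapping $T:C\to E$ is of the corresponding type if
$$\langle Tx-Ty,\Delta(x,Tx)-\Delta(y,Ty)\rangle\ge0\qquad(x,y\in C).$$
It is of type (R) if $\langle (x-Tx)-(y-Ty),JTx-JTy\rangle\ge0$ for $x,y\in C$. Equivalently, $JTJ^{-1}$ is of type (Q) in $E^*$.

For a nonempty closed convex set $D$, the generalized projection $\Pi_Du$ is the minimizer of $V(\cdot,u)$ on $D$. It satisfies [1]
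$$V(z,\Pi_Du)+V(\Pi_Du,u)\le V(z,u)\qquad(z\in D).\tag{2.1}$$

**Lemma 2.1** (Kamimura–Takahashi [11]). *If $V(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2** (Ibaraki–Kimura–Takahashi [9]). *If closed convex sets $D_n$ decrease to a nonempty set $D$, then $\Pi_{D_n}u\to\Pi_Du$.*

**Lemma 2.3** (Aoyama–Kohsaka–Takahashi [3], Kohsaka–Takahashi [16]). *Let $C$ be closed and convex, and let $T:C\to E$ be of type (P) or (Q) with $F(T)\ne\varnothing$. If $x_n\in C$, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $z\in F(T)$.*

We call $\varphi:E\to[0,\infty[$ an *objective centered at $u$* if

1. $\varphi$ is uniformly continuous on bounded sets;
2. its sublevel sets are bounded;
3. $\varphi(z_n)\to0$ if and only if $z_n\to u$.

Examples are $\|\cdot-u\|$, $V(\cdot,u)$ and $V(u,\cdot)$. If $\varphi$ is an objective, then $\varphi\circ J^{-1}$ is an objective on $E^*$ centered at $Ju$. Define
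$$\kappa(\varphi)=\sup\left\{\frac{\varphi(w)}{\liminf_n\varphi(z_n)}:z_n\rightharpoonup w\ne u\right\},\qquad \kappa^*(\varphi)=\kappa(\varphi\circ J^{-1}).$$
The denominators are positive by condition 3, and both constants lie in $[1,\infty]$.

A *method* is a deterministic rule that produces queries $\xi_1,\xi_2,\ldots\in E$ and a sequence of outputs. The query $\xi_n$ is a function of $T\xi_1,\ldots,T\xi_{n-1}$, and the $n$th output is a function of $T\xi_1,\ldots,T\xi_n$. These functions are arbitrary and may depend on $E$, $\varphi$ and the class of mappings considered. By repeating outputs, this covers every deterministic iteration that evaluates $T$ finitely often per step.

A method has *factor $\rho\in[1,\infty[$* for $\varphi$ on a class of mappings if, for each $T$ in the class with $F(T)\neq\varnothing$, its outputs converge strongly to a point $z\in F(T)$ with
$$\varphi(z)\le\rho\inf_{F(T)}\varphi .$$

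The lower bounds need only resolvents of convex functions. Let $\Gamma_r$ be the set of proper lower semicontinuous convex functions on $E$ with domain contained in $B_r$. For $f\in\Gamma_r$, let $T_fx$ be the unique minimizer of $f+\frac12\|\cdot-x\|^2$ for type (P), and of $f+\frac12V(\cdot,x)$ for type (Q). Then
$$y=T_fx\iff\Delta(x,y)\in\partial f(y).\tag{2.2}$$
Hence $T_f:E\to B_r$ is of the stated type, and $F(T_f)=\operatorname{argmin}f\ne\varnothing$. For either type, put
$$\mathcal T_r=\{T_f:f\in\Gamma_r,\ F(T_f)\text{ is a segment}\}.$$
These mappings restrict to self-mappings of $B_r$, so lower bounds for them also apply in the bounded setting of [7].

## 3. Approximation theorem for the mappings of types (P) and (Q)

We modify the scheme of [7] by projecting onto the part of $C_n$ that lies in a suitable ball. Put $K_0=\{u\}$. Let $K_1,K_2,\ldots$ enumerate the closed balls with positive rational radii and centers in a fixed countable dense subset of $E$.

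**Theorem 3.1.** *Let $C\subset E$ be closed and convex, and let $T:C\to E$ be of type (P) or (Q) with $F(T)\neq\varnothing$. Let $\varphi$ be an objective centered at $u$, let $\kappa(\varphi)<\rho<\infty$, and let $\delta_n\ge0$. Starting from $C_1=C$, take*
$$\begin{aligned}
&j_n=\min\Big\{j\ge0:K_j\cap C_n\ne\varnothing,\ \sup_{K_j}\varphi\le\rho\inf_{C_n}\varphi\Big\},\qquad D_n=K_{j_n}\cap C_n,\\
&x_n\in D_n\quad\text{with}\quad V(x_n,u)\le\inf_{D_n}V(\cdot,u)+\delta_n,\\
&C_{n+1}=\{z\in C_n:\langle Tx_n-z,\Delta(x_n,Tx_n)\rangle\ge0\}.
\end{aligned}$$
*The scheme is well defined, and $\varphi(x_n)\le\rho\inf_{F(T)}\varphi$ for every $n$. If $\delta_n\to0$, then $\{x_n\}$ converges strongly to a fixed point of $T$ satisfying the same inequality.*

*Proof.* Each $C_n$ is closed and convex and contains $F(T)$. Put $m_n=\inf_{C_n}\varphi$, and call $j$ *admissible* at step $n$ if it satisfies the two conditions defining $j_n$.

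If $u\in C_n$, then $0$ is admissible. Otherwise $m_n>0$. Since $\rho>1$, some $z\in C_n$ then has $\varphi(z)<\rho m_n$, and a sufficiently small ball $K_j$ containing $z$ gives an admissible index. Thus the scheme is well defined, and
$$\varphi(x_n)\le\rho m_n\le\rho\inf_{F(T)}\varphi.$$

We show that $j_n$ is eventually constant. The sequence $m_n$ increases to a finite limit $m$. Choose $z_n\in C_n$ with $\varphi(z_n)\to m$. A subsequence converges weakly to some $w\in\bigcap_nC_n$. If $w=u$, then $0$ is always admissible. Otherwise $m>0$ and
$$\varphi(w)\le\kappa(\varphi)m<\rho m,$$
so some ball $K_j\ni w$ has $\sup_{K_j}\varphi<\rho m$. In either case, one index is admissible for all large $n$. For fixed $j$, each of the two conditions changes its truth value at most once, because the sets $C_n$ decrease. Hence the least admissible index stabilizes.

The sets $D_n$ therefore decrease from some step on, and their intersection from that step on is nonempty by weak compactness. By Lemma 2.2, $\pi_n=\Pi_{D_n}u$ converges to a point $\pi\in\bigcap_nC_n$. Suppose that $\delta_n\to0$. Since $V(x_n,\pi_n)\le\delta_n$ by (2.1), Lemma 2.1 gives $x_n\to\pi$.

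Now use $\pi\in C_{n+1}$. For type (P), this gives $\|x_n-Tx_n\|\le\|x_n-\pi\|$. For type (Q), it gives
$$0\le2\langle Tx_n-\pi,Jx_n-JTx_n\rangle=V(\pi,x_n)-V(\pi,Tx_n)-V(Tx_n,x_n),$$
so $V(Tx_n,x_n)\to0$. In both cases $x_n-Tx_n\to0$, and $\pi\in F(T)$ by Lemma 2.3. The last assertion follows from the continuity of $\varphi$. □

The scheme evaluates $T$ once per step. We make no claim about the cost of finding $j_n$, which may involve nonconvex optimization.

## 4. Lower bounds for the mappings of types (P) and (Q)

Fix one of the two types, a number $r>0$ and a method. We say that $f\in\Gamma_r$ *fits* a set $G\subset B_r\times E^*\times\mathbb R$ if $f(y)=c$ and $y^*\in\partial f(y)$ for all $(y,y^*,c)\in G$. A *record* is a finite set fitted by some $f\in\Gamma_r$. For a record $G$, put
$$\ell_G(z)=\max_{(y,y^*,c)\in G}\big(c+\langle z-y,y^*\rangle\big),\qquad c_G=\min_{(y,y^*,c)\in G}c,$$
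$$U_G=\{z:\|z\|<r,\ \ell_G(z)<c_G\},$$
with $\ell_\varnothing=-\infty$ and $c_\varnothing=\infty$. Note that $\ell_G(y)=c$ for every $(y,y^*,c)\in G$. The set $U_G$ is convex, and it is the intersection of an open ball with a weakly open set.

We say that $G$ *determines $n$ steps* if the first $n$ queries and answers of the method on $T_f$ are the same for all $f$ fitting $G$. The first $n$ outputs are then the same as well.

**Lemma 4.1.** *Let $G_1\subset G_2\subset\cdots$ be nonempty records. Then some $f\in\Gamma_r$ fits all of them and satisfies $\bigcap_nU_{G_n}\subset\operatorname{argmin}f$.*

*Proof.* Put $c_\infty=\inf_nc_{G_n}\ge\inf_{B_r}\ell_{G_1}>-\infty$. Let $f=\max\{c_\infty,\sup_n\ell_{G_n}\}$ on $B_r$ and $f=\infty$ elsewhere. For every triple $(y,y^*,c)$ in the records, $f(y)=c$ and $f\ge c+\langle\cdot-y,y^*\rangle$. Thus $f\in\Gamma_r$ fits all the records. If $z\in\bigcap_nU_{G_n}$, then $\ell_{G_n}(z)\le\ell_{G_k}(z)<c_{G_k}$ for $k\ge n$. Hence $f(z)=c_\infty=\min f$. □

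The next lemma realizes any segment in $U_G$, after a small translation, as a fixed point set that the method never queries. This leaves us free to change that set after any finite number of steps. Fix a sequence $\{d_n^*\}$ in the unit sphere of $E^*$ every tail of which is dense in that sphere.

**Lemma 4.2.** *Let $G$ be a record, $S\subset U_G$ a segment, and $\varepsilon>0$. There exist $v\in E$ with $\|v\|<\varepsilon$, a function $f\in\Gamma_r$ and nonempty records $G_n$ with $G\subset G_1\subset G_2\subset\cdots$ such that*

(i) *$f$ fits every $G_n$, and $F(T_f)=S+v$;*

(ii) *$G_n$ determines $n$ steps, and $S+v\subset U_{G_n}$;*

(iii) *if $g\in\Gamma_r$ fits $G_n$ and $z\in F(T_g)$, then $\langle z,d_n^*\rangle\le\max_{S+v}d_n^*+\varepsilon/n$.*

*Proof.* We construct the records together with decreasing closed balls $W_n$ of positive radius such that $S+W_n\subset U_{G_n}$. Start with $G_0=G$ and a sufficiently small ball $W_0$ about $0$, of radius less than $\varepsilon$.

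Suppose that $G_{n-1}$ and $W_{n-1}$ are constructed and that $G_{n-1}$ determines $n-1$ steps. Then the query $\xi_n$ is determined. Since $\dim E\ge2$, some interior point of $W_{n-1}$ lies outside the segment $\xi_n-S$. Choose a closed ball $W_n\subset W_{n-1}$ about that point, of diameter at most $\varepsilon/(2n)$. Since $S$ is compact, we can take it so small that the closed convex set $K=S+W_n$ satisfies
$$\xi_n\notin K,\qquad\sup_{z\in K}\|z\|<r,\qquad\sup_K\ell_{G_{n-1}}<c_{G_{n-1}}.$$
Choose $b\in\mathbb R$ and $\eta>0$ with $\sup_K\ell_{G_{n-1}}<b<b+2\eta r^2<c_{G_{n-1}}$. Define
$$h=\max\Big\{\ell_{G_{n-1}},\ b+\frac\eta2\,d(\cdot,K)^2\Big\}\ \text{ on }B_r,\qquad h=\infty\ \text{ elsewhere}.$$
Then $h$ fits $G_{n-1}$ and attains its minimum $b$ exactly on $K$. Moreover, for some $\sigma\in\,]0,\varepsilon/(2n)]$, we have $h=b+\frac\eta2d(\cdot,K)^2$ at all points within distance $\sigma$ of $K$. In particular, $\partial h=\{0\}$ on $K$.

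Put $y=T_h\xi_n$. If $y\in K$, then (2.2) gives $\xi_n=y\in K$, which is false. Hence $h(y)>b$.

Next let $z_0$ maximize $d_n^*$ on $K$, and put $y'=z_0+\sigma J^{-1}d_n^*$. Since $d(z,K)\ge\langle z-z_0,d_n^*\rangle$ for all $z$, we have $d(y',K)=\sigma$ and $h(y')=b+\eta\sigma^2/2>b$. Also,
$$h(z)\ge b+\eta\sigma\,d(z,K)-\frac{\eta\sigma^2}2\ge h(y')+\eta\sigma\langle z-y',d_n^*\rangle .$$
Thus $h$ fits
$$G_n=G_{n-1}\cup\big\{(y,\Delta(\xi_n,y),h(y)),\ (y',\eta\sigma d_n^*,h(y'))\big\}.$$
This record determines $n$ steps by (2.2). On $K$ we have $\ell_{G_n}\le h=b<c_{G_n}$, so $K\subset U_{G_n}$. The construction is complete.

Let $v$ be the common point of the balls $W_n$. Then (ii) holds. If $g$ fits $G_n$ and $z$ minimizes $g$, the subgradient inequality at $y'$ gives
$$\langle z,d_n^*\rangle\le\langle y',d_n^*\rangle=\max_{S+W_n}d_n^*+\sigma\le\max_{S+v}d_n^*+\frac\varepsilon n .$$
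This is (iii). Finally, take $f$ from Lemma 4.1. Then $S+v\subset F(T_f)$. The reverse inclusion follows from (iii), the density of the tails of $\{d_n^*\}$ and the separation theorem. □

We now show that below $\kappa(\varphi)$ even the optimal value cannot be estimated.

**Theorem 4.3.** *Let $\varphi$ be an objective and $1\le\rho<\kappa(\varphi)$. There is $r>0$ such that no method with real outputs $s_n$ satisfies*
$$\inf_{F(T)}\varphi\le\liminf_ns_n\le\limsup_ns_n\le\rho\inf_{F(T)}\varphi\tag{4.1}$$
*for all $T\in\mathcal T_r$. In particular, no method has factor $\rho$ for $\varphi$ on $\mathcal T_r$.*

*Proof.* Choose $z_k\rightharpoonup w$ with $\rho\lim_k\varphi(z_k)<\varphi(w)$, and put $r=\sup_k\|z_k\|+2$. After discarding finitely many terms, uniform continuity gives $\alpha<\beta$ and $\tau\in\,]0,1[$ such that
$$\rho\,\varphi(z_k+v)<\alpha<\beta<\varphi(w+v)\qquad(k\in\mathbb N,\ \|v\|\le\tau).\tag{4.2}$$
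Suppose that a method satisfies (4.1). Starting from $H_0=\varnothing$, $v_0=0$ and $n_0=0$, we construct increasing records $H_i$, vectors $v_i$ and integers $n_i>n_{i-1}$ with
$$\|v_i-v_{i-1}\|<2^{-i}\tau,\qquad w+v_i\in U_{H_i}.$$

If $i$ is odd, let $S=\{w+v_{i-1}\}$. If $i$ is even, weak convergence gives a $k$ with $z_k+v_{i-1}\in U_{H_{i-1}}$, and we let $S=[w,z_k]+v_{i-1}$. In both cases $S\subset U_{H_{i-1}}$.

Apply Lemma 4.2 to $H_{i-1}$ and $S$ with $\varepsilon=2^{-i}\tau$, and put $v_i=v_{i-1}+v$. By (4.1) and (4.2), the run on the resulting mapping has a step $n_i>n_{i-1}$ at which
$$s_{n_i}>\beta\quad(i\text{ odd}),\qquad s_{n_i}<\alpha\quad(i\text{ even}).\tag{4.3}$$
Let $H_i$ be the record $G_{n_i}$ supplied by the lemma.

By Lemma 4.1, some $g\in\Gamma_r$ fits all the $H_i$. Since $H_i$ determines $n_i$ steps, the run on $T_g$ satisfies (4.3) for every $i$. Let $z\in F(T_g)$ and $v_\infty=\lim_iv_i$. Lemma 4.2 (iii) gives
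$$\langle z-w-v_i,d_n^*\rangle\le2^{-i}\qquad(i\text{ odd},\ n\le n_i).$$
Letting $i\to\infty$ and using density, we obtain $z=w+v_\infty$. Hence $T_g\in\mathcal T_r$, and $\inf_{F(T_g)}\varphi>\beta$ by (4.2). But $\liminf_ns_n\le\alpha$, contradicting (4.1).

For the last assertion, apply the first to $s_n=\varphi(x_n)$, where $x_n$ are the outputs. □

Exact minimization meets a further obstruction, which is present even in finite dimensions.

**Theorem 4.4.** *Let $\varphi$ be an objective, and suppose that $\varphi(m)>\max\{\varphi(a),\varphi(b)\}$ for some $a,b\in E$ and $m\in[a,b]$. If $r>\max\{\|a\|,\|b\|\}$, then no method has factor $1$ for $\varphi$ on $\mathcal T_r$.*

*Proof.* Write $a=m+s_0e$ and $b=m+t_0e$, where $\|e\|=1$ and $s_0<0<t_0$. Put $\psi(t,v)=\varphi(m+te+v)$. Choose $c$ strictly between $\max\{\varphi(a),\varphi(b)\}$ and $\varphi(m)$, and $\tau\in\,]0,1[$ such that
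$$\psi(t,v)>c\qquad(|t|\le2\tau,\ \|v\|\le\tau).\tag{4.4}$$
Suppose that a method with outputs $x_n$ has factor $1$. Starting from $H_0=\varnothing$, $v_0=0$ and $n_0=0$, we construct increasing records $H_i$, integers $n_i>n_{i-1}$, vectors $v_i$ with $\|v_i-v_{i-1}\|<2^{-i}\tau$, and nested intervals $[s_i,t_i]$ with $s_i<0<t_i$. They will satisfy
$$\psi(s_i,v_i)<c,\qquad\psi(t_i,v_i)<c,\qquad S_i:=m+[s_i,t_i]e+v_i\subset U_{H_i}.$$

Let $i$ be odd. Choose $c'<c$ larger than both $\psi(s_{i-1},v_{i-1})$ and $\psi(t_{i-1},v_{i-1})$. Put $s_i=s_{i-1}$, and let $t_i\in\,]0,t_{i-1}[$ be the least positive $t$ with $\psi(t,v_{i-1})=c'$. The inequalities
$$\psi(s_i,v)<\min_{0\le t\le t_i}\psi(t,v),\qquad\psi(t_i,v)<c\tag{4.5}$$
hold at $v=v_{i-1}$, and hence within some distance $\varepsilon\le2^{-i}\tau$ of it. Apply Lemma 4.2 with this $\varepsilon$ to $H_{i-1}$ and $m+[s_i,t_i]e+v_{i-1}$. We obtain $v_i$ and a mapping in $\mathcal T_r$ with fixed point set $S_i$.

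By (4.4) and (4.5), every minimizer $z=m+te+v_i$ of $\varphi$ on $S_i$ has $t<-2\tau$, so $\langle z-m,Je\rangle<-\tau$. The run on this mapping therefore has a step $n_i>n_{i-1}$ with $\langle x_{n_i}-m,Je\rangle<-\tau$. Put $H_i=G_{n_i}$. For even $i$, exchange the roles of the endpoints to obtain $\langle x_{n_i}-m,Je\rangle>\tau$.

Let $g$ fit all the $H_i$. The segments $S_i$ converge to a segment, which contains $F(T_g)$ by Lemma 4.2 (iii), as in the preceding proof. Thus $T_g\in\mathcal T_r$. The outputs on $T_g$ do not converge even weakly, a contradiction. □

## 5. Optimal factors for the mappings of type (R)

**Theorem 5.1.** *Let $\varphi$ be an objective and $1\le\rho<\infty$. On the class of mappings $T:E\to E$ of type (R), a method with factor $\rho$ for $\varphi$ exists if $\rho>\kappa^*(\varphi)$ and does not exist if $\rho<\kappa^*(\varphi)$.*

*Proof.* Conjugation by $J$ turns mappings of type (R) on $E$ into mappings of type (Q) on $E^*$, and conversely. It also turns methods into methods, preserves strong convergence, and replaces $\varphi$ by $\varphi\circ J^{-1}$. Apply Theorems 3.1 and 4.3 in $E^*$. □

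By the same conjugation, the positive part holds for $T:C\to E$ whenever $JC$ is closed and convex, with errors $\delta_n\to0$ as in Theorem 3.1.

We turn to the objectives defining the metric and generalized projections, beginning with exact minimization.

**Theorem 5.2.** *Let $\varphi_u=\|\cdot-u\|$ for all $u$, or let $\varphi_u=V(\cdot,u)$ for all $u$. Then $E$ is a Hilbert space if and only if, for every $u\in E$, some method has factor $1$ for $\varphi_u$ on the mappings $T:E\to E$ of type (R).*

*Proof.* In a Hilbert space, mappings of type (R) are firmly nonexpansive, and the method of [18] has factor $1$.

Conversely, suppose that such methods exist, and let $Jm\in[Ja,Jb]$. Theorem 4.4 in $E^*$ gives
$$\varphi_u(m)\le\max\{\varphi_u(a),\varphi_u(b)\}\qquad(u\in E).\tag{5.1}$$
We claim that $m\in[a,b]$. Otherwise there is a unit vector $e$ with $\langle z-m,Je\rangle>0$ for $z=a,b$. For these two points, as $t\to\infty$,
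$$V(m,te)-V(z,te)=\|m\|^2-\|z\|^2+2t\langle z-m,Je\rangle\to\infty,$$
and smoothness gives $\|m-te\|-\|z-te\|\to\langle z-m,Je\rangle>0$. For either objective, this contradicts (5.1).

Now let $a,b$ be linearly independent and put $m=J^{-1}(Ja+Jb)$. By the claim and homogeneity, $m\in[a/\theta,b/(1-\theta)]$ for every $\theta\in\,]0,1[$. Thus $m=\alpha a+\beta b$ with $\alpha\theta+\beta(1-\theta)=1$ for all such $\theta$, and so $m=a+b$. Together with homogeneity, this shows that $J$ is linear. Since $\|x\|^2=\langle x,Jx\rangle$, the parallelogram law follows. □

In finite dimensions $\kappa^*(\varphi)=1$. Hence the threshold in Theorem 5.1 need not itself be an achievable factor.

**Theorem 5.3.** *Let $E=\ell_p$ with $1<p<\infty$, let $1/p+1/q=1$, and let $u\ne0$. Then*
$$\kappa^*(V(\cdot,u))=1+\sup_{L>1}\frac{(L^{2-p}-1)^2}{L^2-1},$$
$$\kappa^*(\|\cdot-u\|)=\left(1+\sup_{L>1}\frac{|L^{2-p}-1|^q}{(L^p-1)^{q/p}}\right)^{1/q}.$$
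*Both numbers are finite, and both exceed $1$ if $p\ne2$.*

*Proof.* The case $p=2$ is clear, so let $p\ne2$. Put $j(t)=|t|^{p-1}\operatorname{sgn}t$, so that $Jz=\|z\|^{2-p}j(z)$ coordinatewise for $z\neq0$. Let $\varphi$ be either objective, and let $Jz_n\rightharpoonup Jw$. Pass to a subsequence along which $\varphi(z_n)$ tends to its lower limit, $z_n\rightharpoonup a$ and $\|z_n\|\to\nu\ge\|a\|$.

If $a=0$ or $\nu=\|a\|$, then $w=a$, and $\varphi(w)\le\lim_n\varphi(z_n)$ by convexity. Otherwise, rescale all vectors, including $u$, so that $\|a\|=1$, and write $L=\nu>1$. Coordinatewise convergence gives
$$w=\lambda a\quad\text{with }\lambda=L^{2-p},\qquad \lim_n\|z_n-u\|^p=\|a-u\|^p+L^p-1.$$

Put $t=\langle a,Ju\rangle$ and $\gamma=\|u\|^2-t^2\ge0$. Then
$$V(w,u)=(\lambda-t)^2+\gamma,\qquad\lim_nV(z_n,u)=(1-t)^2+(L^2-1)+\gamma .$$
Applying the Cauchy–Schwarz inequality to $\lambda-t=(1-t)+(\lambda-1)$, we get
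$$V(w,u)\le\Big(1+\frac{(\lambda-1)^2}{L^2-1}\Big)\lim_nV(z_n,u).\tag{5.2}$$
Similarly, Hölder's inequality gives
$$\|w-u\|\le\|a-u\|+|\lambda-1|\le\Big(1+\frac{|\lambda-1|^q}{(L^p-1)^{q/p}}\Big)^{1/q}\lim_n\|z_n-u\|.\tag{5.3}$$
This proves the upper bounds.

Conversely, every unit vector $a$ and every $L>1$ arise from $z_n=a+(L^p-1)^{1/p}e_n$, where $\{e_n\}$ is the unit vector basis. Equality holds in (5.2) when $u=ta$ and $1-t=(L^2-1)/(\lambda-1)$. It holds in (5.3) when $u=ta$, where $1-t$ has the sign of $\lambda-1$ and $|1-t|^{p-1}=(L^p-1)/|\lambda-1|$.

In both cases $t\ne0$. Indeed, the resulting ratio exceeds $1$, whereas for $u=0$ it is at most $1$ because $\|w\|\le\lim_n\|z_n\|$. The constants $\kappa^*$ do not change when $u$ is multiplied by a positive number. We may therefore scale the given anchor to have norm $|t|$ and take $a=u/t$. This proves the lower bounds.

Finally, both quotients under the suprema are positive and continuous, and they tend to $0$ as $L\to1$ and as $L\to\infty$. □

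**Theorem 5.4.** *Let $E=L_p[0,1]$ with $1<p<\infty$. Then $\kappa^*(V(\cdot,u))$ and $\kappa^*(\|\cdot-u\|)$ are bounded by a constant depending only on $p$. For $u\neq0$, they are at least the corresponding values in Theorem 5.3.*

*Proof.* For the lower bounds, replace $e_n$ in the preceding proof by $n^{1/p}\mathbf 1_{[0,1/n]}$. For the upper bounds, let $Jz_n\rightharpoonup Jw$.

Kindermann [15, Theorem 1] proved that the Bregman distance $D$ of $\|\cdot\|^p$ on $L_p$ satisfies $D(x,y)\le c_pD(y,x)$, with $c_p\ge1$ depending only on $p$. For unit vectors $x,y$ and $s,t\ge0$, we have
$$D(x,y)=p(1-\langle x,Jy\rangle),\qquad V(sx,ty)=(s-t)^2+2st(1-\langle x,Jy\rangle).$$
Hence $V(x,y)\le c_pV(y,x)$ for all $x,y$. Since $V(u,z)$ is a continuous convex function of $Jz$,
$$V(w,u)\le c_pV(u,w)\le c_p\liminf_nV(u,z_n)\le c_p^2\liminf_nV(z_n,u).$$

For the norm, define
$$\Phi(b,t)=\int_0^{|t|}s^{p-1}(|b|+s)^{q-p}\,ds\qquad(b,t\in\mathbb R).$$
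The integrand increases in $s$, so $\Phi(b,\cdot)$ is convex. Since $p(q-2)=q-p$, we have, with constants depending only on $p$,
$$\Phi(b,t)\asymp|t|^p(|b|+|t|)^{q-p}\asymp|j^{-1}(b+t)-j^{-1}(b)|^p .$$
Thus the convex functional $\zeta\mapsto\int_0^1\Phi(j(u),\zeta-j(u))$ on $L_q$ is comparable to $\|j^{-1}(\zeta)-u\|^p$. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous.

Pass to a subsequence along which $\|z_n-u\|$ tends to its lower limit $d$, $\|z_n\|\to\nu$, and $j(z_n)\rightharpoonup j(a)$ for some $a\in L_p$. Then $\|a\|\le\nu$ and $\|a-u\|\le M_pd$, with $M_p$ depending only on $p$. If $a=0$, then $w=a$. Otherwise $w=\theta^{p-2}a$, where $\theta=\|a\|/\nu\le1$, and
$$\|w-a\|=\nu|\theta^{p-1}-\theta|\le p(\nu-\|a\|)\le p(1+M_p)d .$$
In both cases $\|w-u\|\le(M_p+p+pM_p)d$. □

Uniform convexity and uniform smoothness alone do not guarantee a finite factor.

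**Theorem 5.5.** *There are an equivalent uniformly convex and uniformly smooth norm on $\ell_2$ and a point $u$ such that $\kappa^*(\|\cdot-u\|)=\infty$. For this objective, no method has a finite factor on the mappings of type (R).*

*Proof.* Write $x=(y,h)\in\mathbb R^2\times\ell_2$, and let $|\cdot|$ denote Hilbert norms, so that $|x|^2=|y|^2+|h|^2$. With $M=300$, put
$$N(x)=|x|^6-|y|^6+M(y_1^6+y_2^6),\qquad N_0(x)=y_1^6+y_2^6+|h|^6.$$
Both are even, homogeneous of degree six and comparable to $|x|^6$.

Let $|x|=1$, $t=|h|$ and $\xi=(v,k)$. Differentiating twice, we obtain
$$\begin{aligned}
N''(x)(\xi,\xi)&=6(1-|y|^4)|v|^2+6|k|^2+24(y\cdot v+h\cdot k)^2-24|y|^2(y\cdot v)^2+30M\sum_iy_i^4v_i^2\\
&\ge6t^2|v|^2+6|k|^2-48t\,|y\cdot v|\,|k|+30M\sum_iy_i^4v_i^2 .
\end{aligned}$$
We have
$$48t\,|y\cdot v|\,|k|\le3|k|^2+384t^2\sum_iy_i^2v_i^2,\qquad384y_i^2\le6+6144y_i^4 .$$
Since $t\le1$, it follows that
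$$N''(x)(\xi,\xi)\ge3|k|^2+(30M-6144)\sum_iy_i^4v_i^2\ge\tfrac1{10}N_0''(x)(\xi,\xi).$$
By homogeneity, $N-N_0/10$ is convex. Clarkson's inequality for $N_0$ now yields
$$\frac{N(x)+N(x')}2-N\Big(\frac{x+x'}2\Big)\ge\frac1{10}N_0\Big(\frac{x-x'}2\Big).$$
Hence $\|x\|=N(x)^{1/6}$ is an equivalent uniformly convex norm. It is uniformly smooth because $N'$ is Lipschitz on bounded sets. Its duality mapping is
$$Jx=\|x\|^{-4}\Big((|x|^4-|y|^4)y+M(y_1^5,y_2^5),\ |x|^4h\Big).$$

Let $u=((1,0),0)$ and $z_n=((1,s),se_n)$ with $s>0$. Then $\|z_n-u\|=(M+7)^{1/6}s$. Put $\gamma=2s^2+3s^4$. The sequence $Jz_n$ converges weakly to a positive multiple of $((\gamma+M,\gamma s+Ms^5),0)$. This limit is $Jw$ for a point $w=((w_1,w_2),0)$ with
$$\Big(\frac{w_2}{w_1}\Big)^5=\frac{\gamma s+Ms^5}{\gamma+M}\sim\frac{2s^3}M\qquad(s\to0).$$
As $s\to0$, we have $Jw\to Ju$, so $w_1\to1$. Consequently $\|w-u\|\ge|w_2|\ge c\,s^{3/5}$ for some $c>0$ and all small $s$. The ratio $\|w-u\|/\|z_n-u\|$ is therefore unbounded, and Theorem 5.1 gives the last assertion. □

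## 6. Deduced results

Let $\lambda>0$, and let $B\subset E^*\times E$ be maximal monotone. Its resolvent $R_\lambda=(I+\lambda BJ)^{-1}$ is of type (R), with fixed point set $(BJ)^{-1}0$; see [2, 7]. By (2.2), the mappings used for the lower bound in Theorem 5.1 are of this form, with $B=\partial(f/\lambda)$.

**Corollary 6.1.** *Let $E=\ell_4$, $u\neq0$ and $\lambda>0$. If $\rho>5/4$, there is a method which, for every maximal monotone $B\subset E^*\times E$ having a zero, uses evaluations of $R_\lambda$ and converges strongly to a point $z\in(BJ)^{-1}0$ with*
$$V(z,u)\le\rho\inf_{(BJ)^{-1}0}V(\cdot,u).$$
*If $1\le\rho<5/4$, there is no such method, even for subdifferentials with bounded domain. The same statements hold for $\|\cdot-u\|$, with $5/4$ replaced by*
$$\Big(1+\tfrac12(2-\sqrt3)(6\sqrt3)^{1/3}\Big)^{3/4}=1.212\ldots$$

*Proof.* With $x=L^{-2}\in\,]0,1[$, the two quotients in Theorem 5.3 become
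$$x(1-x)\qquad\text{and}\qquad\Big(\frac{x^2(1-x)^3}{1+x}\Big)^{1/3}.$$
Their maxima are attained at $x=1/2$ and $x=(\sqrt3-1)/2$, respectively. Apply Theorem 5.1. □

By contrast, the scheme of Theorem 1.1 has no finite factor for the norm in this space.

**Example 6.2.** In $\ell_4$, let $0<s<1$ and
$$u=e_1,\qquad y=(1+2s^2)e_1,\qquad z=(1+s^2)e_1+se_2 .$$
The mapping $T=J^{-1}\Pi_{[Jz,Jy]}J$ is of type (R), with $JF(T)=[Jz,Jy]$. Since $(Jz)_1\le1+s^2$ and $(Jz)_2\le s^3$,
$$\langle z-u,Jy-Jz\rangle\ge s^4-s^4=0 .$$
This is the optimality condition for $Jz$ to minimize the convex function $V(u,J^{-1}\cdot)$ on $[Jz,Jy]$. Hence $R_{F(T)}u=z$, although $\|z-u\|\ge s$ and $d(u,F(T))\le2s^2$.

Finally, the same loss occurs for the other two types when the arguments of $V$ are reversed.

**Corollary 6.3.** *Let $E=\ell_{4/3}$ and $u\ne0$. On the mappings $T:E\to E$ of type (P), and likewise on those of type (Q), the infimum of the factors of all methods for $V(u,\cdot)$ is $5/4$.*

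*Proof.* Let $V_*$ be the function $V$ of $E^*=\ell_4$. Since $V(u,z)=V_*(Jz,Ju)$, we have $\kappa(V(u,\cdot))=\kappa^*(V_*(\cdot,Ju))=5/4$. Apply Theorems 3.1 and 4.3. □

We have not determined the exact constants in $L_p$, or whether the thresholds in $\ell_p$, $p\neq2$, are themselves achievable.
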